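# ECONOMIC CAPITAL AND RISK MARGIN COMPUTATIONS AT THE MONTE CARLO RATE, FOR ALMOST EVERY CONFIDENCE LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simulation of quantities obtained by nesting, to any fixed depth, conditional expectations, Lipschitz maps, conditional expected shortfalls and conditional value-at-risks. The Solvency II risk margin and the capital valuation adjustment (KVA) of a clearing house are examples. The known convergence rates for nested value-at-risk rest on density assumptions. We show that square integrability of the cash flows is enough: for almost every choice of the confidence levels, a stochastic approximation scheme without tuning parameter converges almost surely and reaches accuracy $\varepsilon$ at cost $\varepsilon^{-2}$, up to logarithms, in any dimension. For bounded cash flows, a second scheme gives confidence intervals that are valid at every level and shrink at the same rate at almost every level. These rates require that value-at-risks nested in one another have separate levels. For the recursive cost-of-capital margin, where one level is used at $m$ successive dates, we prove that the optimal exponent at almost every level is $2m$ instead of $2$.

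**Résumé.** Nous étudions la simulation d'espérances, d'expected shortfalls et de value-at-risks conditionnelles, imbriquées à une profondeur fixée quelconque. Si les flux sont de carré intégrable, la vitesse de Monte Carlo est atteinte, à des logarithmes près et sans hypothèse de densité, pour presque tout choix des niveaux de confiance. Pour des flux bornés, nous construisons des intervalles de confiance valides à tout niveau. Lorsqu'un même niveau sert à $m$ dates successives dans une marge de risque récursive, l'exposant optimal du coût passe de $2$ à $2m$.

## Introduction

The risk margin of an insurer, like the KVA of a bank, is the expected cost of holding capital over the life of a portfolio. Under Solvency II, the capital at a future date is a conditional value-at-risk of a loss that contains the value of the liabilities one year later. Three simulation layers are therefore stacked. The clearing house studied by Barrera, Crépey, Diallo, Fort, Gobet, and Stazhynski [1, Section 4.3] has five: mark-to-market, initial margin, credit valuation adjustment (CVA), economic capital, and KVA.

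The delicate layers are the value-at-risks, because a quantile is a discontinuous function of the underlying law. Gordy and Juneja [10] analyze one nested value-at-risk under smoothness conditions on the joint density of the loss and of the inner simulation error. The authors of [1] observe that such conditions can hardly be checked, least of all at every future date and state. They prove convergence under conditions on the exact loss only, which include a bounded density. For the risk margin itself, they sketch a possible argument and leave it open [1, Section 4.2].

Later work has improved the rates while keeping assumptions of this kind. Crépey, Frikha, and Louzi [4] lower the cost of a nested value-at-risk from $\varepsilon^{-3}$ to $\varepsilon^{-5/2}$. With Spence [5], they reach $\varepsilon^{-2}|\ln\varepsilon|^{5/2}$, assuming in particular uniformly Lipschitz densities for the approximate losses. For the probability of exceeding a given threshold, Giles and Haji-Ali [8] obtain $\varepsilon^{-2}|\ln\varepsilon|^2$ under a bound on the mass near the threshold; see also [11, 21], and [9] for one more layer. Liang, Lin, Shen, and Zhang [12] obtain $\varepsilon^{-2}$ for a nested expected shortfall under joint density conditions. Deeper nestings can be computed at nearly the Monte Carlo rate when the nonlinearities are Lipschitz or smooth [17, 19], which excludes value-at-risk.

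This paper removes the density assumptions, at every fixed depth. We prove three results.

- With square integrable cash flows, and separate confidence levels for value-at-risks nested in one another, the cost is $\varepsilon^{-2}$ up to logarithms for almost every choice of the levels (Theorem 2.1). The conditional laws may have atoms, gaps or singular parts.
- With bounded cash flows, the error can be certified at every level. The length of the confidence interval is governed by an explicit condition number of the exact problem. For separate levels, the average of this number is polylogarithmic in every model (Theorem 3.1).
- The separation of the levels cannot be dropped. If one level is nested $m$ times, as happens when the loss includes the variation of the risk margin itself, then the optimal cost at almost every level is $\varepsilon^{-2m}$ up to logarithms (Theorem 4.2).

Our starting point is the classical inequality
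$$\int_0^1|\mathrm{VaR}^\alpha(X)-\mathrm{VaR}^\alpha(Y)|\,d\alpha\le \mathbb E|X-Y|,$$
which says that value-at-risk is Lipschitz on average over its level. This controls the bias of a nested scheme. We construct an estimator whose second moment and expected cost also pass linearly through a value-at-risk, on average over the level. The three bounds can then be iterated from layer to layer by Fubini's theorem.

Several ingredients come from earlier work. Randomized multilevel differences are taken from [2, 16], and are used recursively in [9, 19]. Concentrating inner samples near a threshold is the idea of [3, 8]. Data-dependent continuation probabilities are the Russian roulette of particle simulation; see Nguyen [13] and the references there for their use, and that of randomly drawn knots, with Lipschitz nested functionals. Averaging a complexity over a parameter is in the spirit of smoothed analysis [18]. Our lower bound is built on the broadcast process on trees [7].

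Section 1 introduces the setting and the algorithms. Sections 2 and 3 state the results for square integrable and for bounded cash flows. Section 4 treats the plain and recursive risk margins, and Section 5 discusses limitations. The main proofs are in Appendix A.

**Remark 0.1.** At a prescribed level $\alpha$, no rate can hold uniformly over models. Indeed, Bernoulli losses with parameters $1-\alpha\pm\Delta$ have value-at-risks $1$ and $0$, and telling them apart takes of the order of $\Delta^{-2}$ draws. See [20] for lower bounds at a prescribed level under local regularity. Two things remain available for a regulatory level such as 99.5%:

- Theorem 3.1 gives a valid interval at that very level, so the user can see whether the computation has succeeded;
- the risk margin is nondecreasing in the level, so a level drawn uniformly between 99.5% and 99.51% is conservative and is almost surely not exceptional.

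## 1. Stochastic Algorithms for Nested Risk Measures

### 1.1. Towers of Risk Measures

All spaces are standard Borel and all maps are measurable. In applications, a state $s$ is a date together with the path of the risk factors up to that date. Given a Markov kernel $\mathrm P(s,ds')$ and a function $X'$ of $s'$, we write $\mathbb P_s$ and $\mathbb E_s$ for probability and expectation under $\mathrm P(s,\cdot)$, and
$$\mathrm{VaR}^a_s[X']:=\inf\{\xi:\mathbb P_s(X'\le\xi)\ge a\},\qquad \mathrm{ES}^a_s[X']:=\frac1{1-a}\int_a^1\mathrm{VaR}^u_s[X']\,du .$$
Let $\alpha=(\alpha_1,\dots,\alpha_D)\in(0,1)^D$ be a vector of confidence levels.

**Definition 1.1.** A *tower* is a real function $X$ of a state, depending on $\alpha$, that is built in finitely many steps by the following rules.

- **(T0)** $X(s)=\phi(s)$, where $\phi$ is called a cash flow.
- **(T1)** $X(s)=f(s,X_1(\pi_1s),\dots,X_r(\pi_rs))$, where the $X_i$ are towers, the $\pi_i$ are maps between state spaces, $f(s,0)=0$, and $|f(s,x)-f(s,y)|\le\Lambda\sum_i|x_i-y_i|$.
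- **(T2)** $X(s)=\mathbb E_s[X']$, for a tower $X'$ and a kernel $\mathrm P$.
- **(T3)** $X(s)=\mathrm{ES}^a_s[X']$, for a fixed $a\in(0,1)$.
- **(T4)** $X(s)=\mathrm{VaR}^{\alpha_d}_s[X']$, for an index $d\in\{1,\dots,D\}$.

The data $\phi,f,\pi_i,\mathrm P$ do not depend on $\alpha$.

A typical $\pi_i$ stops a path at an earlier date, such as a default time. Each use of (T2)–(T4) has its own kernel, so historical and pricing measures can be mixed.

The construction of a tower is a finite rooted tree whose leaves are cash flows; a subexpression used twice appears twice. The *shape* of the tower is this tree, together with the rule and the parameter $\Lambda$, $a$ or $d$ at each vertex. We denote by $\nu$ the height of the tree.

Our target is $X_\star(\alpha):=X(s_0)$, for a given root state $s_0$. Pushing the Dirac mass at $s_0$ through the maps $\pi_i$ and the kernels attaches to each vertex a law $\mu$ on its states, which does not depend on $\alpha$. We use the following assumptions.

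**H1.** *There exists $\sigma<\infty$ such that $\int\phi^2d\mu\le\sigma^2$ at every leaf.*

**H2.** *No index $d$ occurs twice on a path from the root to a leaf.*

H2 concerns the shape only. It allows the same level at many dates or for many counterparties, provided these value-at-risks are not nested in one another. Since
$$|\mathrm{VaR}^a_s[X']|^2\le\frac{\mathbb E_s[X'^2]}{a\wedge(1-a)},\qquad |\mathrm{ES}^a_s[X']|\le\frac{\mathbb E_s|X'|}{1-a},\tag{1.1}$$
H1 implies that the function at each vertex is well defined in $L^2(\mu)$, with a norm that is locally bounded in $\alpha$.

As in [1], the kernels can be sampled exactly. The *cost* of an algorithm is its number of cash flow evaluations. In our algorithms, the number of all other operations, including the draws from the kernels, is at most proportional to this cost.

### 1.2. A Roulette Estimator for a Function of a Mean

For $b\neq0$, define the step function $H_b(x):=\mathbb 1_{x>b}-\mathbb 1_{0>b}$. It satisfies
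$$H_b(0)=0,\qquad\int_{\mathbb R}H_b(x)\,db=x,\qquad\int_{\mathbb R}|H_b(x)-H_b(y)|\,db=|x-y|.\tag{1.2}$$
Algorithm 0 estimates $g(\mathbb EW)$ from i.i.d. copies of $W$, where $g(0)=0$ and $g$ is either Lipschitz or a step function. With $M_j$ the mean of the first $2^j$ copies, it uses the weights $Q_0:=1$ and, for $j\ge1$,
$$Q_j:=2^j\ \text{ if $g$ is Lipschitz},\qquad Q_j:=1\vee\max_{0\le i<j}\frac{2^i|M_i-b|}{|b|}\ \text{ if }g=H_b.\tag{1.3}$$

> **Input:** an integer $\ell\ge1$, the function $g$, a source of i.i.d. copies of $W$.
> 1. Draw $U$ uniformly on $(0,1)$. Set $M_{-1}:=0$ and $\mathcal R:=0$.
> 2. **for** $j=0$ **to** $\ell$: if $UQ_j>1$, leave the loop. Otherwise extend the sample to $2^j$ copies and add $Q_j\,(g(M_j)-g(M_{j-1}))$ to $\mathcal R$.
> 3. **Return** $\mathcal R$.
>
> **Algorithm 0:** Roulette estimate of $g(\mathbb EW)$.

### 1.3. Stochastic Approximation With Square Integrable Cash Flows

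We have $\mathrm{VaR}^a_s[X']>\xi$ if and only if $\mathbb P_s(X'>\xi)>1-a$. Together with (1.2), this gives the usual distortion formula at a vertex of type (T3) or (T4):
$$X(s)=\int_{\mathbb R}g_\xi\big(\mathbb E_s[H_\xi(X')]\big)\,d\xi,\qquad g_\xi(x):=w(x+\mathbb 1_{\xi<0})-\mathbb 1_{\xi<0}.\tag{1.4}$$
For (T3), $w(x)=1\wedge\frac{x^+}{1-a}$, so that $g_\xi$ is Lipschitz. For (T4), $w(x)=\mathbb 1_{x>1-\alpha_d}$, so that $g_\xi=H_b$ with $b=1-\alpha_d-\mathbb 1_{\xi<0}$. In both cases $g_\xi(0)=0$.

Formula (1.4) lets us draw a threshold at random instead of searching for the quantile. Given $\ell\ge1$, set
$$n:=2^\ell,\qquad\Xi:=\{\xi:1/n\le|\xi|\le n\},\qquad z:=\int_\Xi\frac{d\xi}{|\xi|}=4\ln n .$$

> **Procedure** $Y_\ell(X,s)$, using fresh randomness at each call:
> - (T0): return $\phi(s)$.
> - (T1): return the output of Algorithm 0 for $g=f(s,\cdot)$ and $W=(Y_\ell(X_i,\pi_is))_{i\le r}$.
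> - (T2): draw $s'\sim\mathrm P(s,\cdot)$ and return $Y_\ell(X',s')$.
> - (T3), (T4): draw $\xi$ with density $1/(z|\xi|)$ on $\Xi$. Return $z|\xi|$ times the output of Algorithm 0 for $g=g_\xi$ and $W=W^\xi$. Each copy of $W^\xi$ is obtained by drawing a new $s'\sim\mathrm P(s,\cdot)$ and running Algorithm 0 for $g=H_\xi$ and $W=Y_\ell(X',s')$.
>
> **Main loop:** set $\theta_0:=0$. **for** $k=1$ **to** $K$: sample $Y^k:=Y_{\ell_k}(X,s_0)$ with $\ell_k:=\lceil\log_2(k+1)\rceil$, and set $\theta_k:=\theta_{k-1}-\frac1k(\theta_{k-1}-Y^k)$.
>
> **Algorithm 1:** Estimates $\theta_k$ of $X_\star(\alpha)$.

The algorithm uses neither $\sigma$, nor $\Lambda$, nor the target accuracy. It stores one state and a few running sums per vertex of the shape. The $Y^k$ are independent and can be generated in parallel.

### 1.4. Confidence Intervals With Bounded Cash Flows

**H3.** *The cash flows are bounded by a known constant, and the constants $\Lambda$ are known.*

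Under H3, we change the monetary unit so that the functions at all vertices take values in $[-\frac12,\frac12]$. Fix a resolution $R=2^{\bar\ell}$, with $\bar\ell\ge1$ an integer, and an error probability $\eta\in(0,1)$. With $q$ the number of leaves, set
$$\delta:=(\eta\wedge R^{-1})/q,\qquad\lambda:=\ln\big(4(\bar\ell+1)R^2/\delta\big).$$
For each vertex and each $0\le\ell\le\bar\ell$, we construct a random compact interval $I_\ell(s)$ for $X(s)$. The building block turns intervals $I'_i$ for a function $X'$ into intervals for $\mathbb P_s(X'>0)$.

A *trial* draws $s'\sim\mathrm P(s,\cdot)$ and computes $I'_0(s'),I'_1(s'),\dots$ until the first index $J$ such that $0\notin I'_J(s')$. Its *sign* is the sign of that interval. We set $J:=\bar\ell+1$ if there is no such index. A trial *of depth $j$* is interrupted after index $j$, and its *charge* is $4^{J\wedge j}$.

> **Input:** a state $s$ and an index $\ell\le\bar\ell$.
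> 1. **for** $j=0$ **to** $\ell$: run independent trials of depth $j$ until their total charge is at least $4^\ell$. Let $n_j$ be their number, and $\hat p^\pm_j$ the proportion of them with $J=j$ and sign $\pm$. Set $\underline p^\pm_j:=\big[\big((\hat p^\pm_j)^{1/2}-(\lambda/n_j)^{1/2}\big)^+\big]^2$.
> 2. **Return** $[0,1]\cap\big[\sum_j\underline p^+_j-\frac{\ell+1}R,\ 1-\sum_j\underline p^-_j+\frac{\ell+1}R\big]$, or $[0,1]$ if this set is empty.
>
> **Algorithm 2:** Confidence interval for $\mathbb P_s(X'>0)$.

At a leaf, we take $I_\ell(s):=\{\phi(s)\}$. At a vertex (T1), we evaluate $f$ at the midpoints of the children's intervals of index $\ell$. The result is the center of $I_\ell(s)$, whose length is $\Lambda$ times the sum of their lengths.

At the other vertices, we apply Algorithm 2 twice, following
$$G(s,\xi):=\mathbb P_s(X'-\xi>0),\qquad X(s)=-\tfrac12+\mathbb P\big(G(s,\xi)-b>0\big).\tag{1.5}$$
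In the second formula, $\xi$ is uniform on $[-\frac12,\frac12]$. For (T4), $b=1-\alpha_d$. For (T3), $b$ is uniform on $[0,1-a]$ and independent of $\xi$. Rule (T2) is the case $a=0$. The *interval scheme* returns $I:=I_{\bar\ell}(s_0)$.

## 2. Convergence Analysis of Algorithm 1 (Square Integrable Cash Flows)

Let $N_K$ be the cost of the first $K$ iterations. The following theorem is our main result.

**Theorem 2.1.** *Assume H1 and H2.*

*(i) For every $\kappa\in(0,\frac12)$ there is a constant $C$, depending only on $\kappa$, $\sigma$ and the shape, such that for all $K\ge2$,*
$$\int_{[\kappa,1-\kappa]^D}\big(\mathbb E|\theta_K-X_\star(\alpha)|^2\big)^{1/2}d\alpha\le C\,\frac{(\ln K)^{5\nu/2}}{\sqrt K},\qquad\int_{[\kappa,1-\kappa]^D}\mathbb E[N_K]\,d\alpha\le CK(\ln K)^{3\nu}.$$

*(ii) For Lebesgue almost every $\alpha\in(0,1)^D$, as $K\to\infty$,*
$$\frac{\sqrt K\,|\theta_K-X_\star(\alpha)|}{(\ln K)^{5\nu/2+2}}\to0\ \text{ a.s. and in }L^2,\qquad\frac{N_K}{K(\ln K)^{3\nu+2}}\to0\ \text{ a.s. and in }L^1.$$
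*In particular, a root mean square error $\varepsilon$ is reached at expected cost $O(\varepsilon^{-2}|\ln\varepsilon|^{8\nu+6})$.*

The constant in (i) depends on the kernels and on the state spaces only through $\sigma$. The levels of the expected shortfalls are arbitrary; only those of the value-at-risks are subject to an exceptional set.

The theorem follows from the next proposition, whose three bounds are reproduced from one layer to the next. Both proofs are in Appendix A.2.

**Proposition 2.2.** *Assume H1 and H2. Let $X$ be a vertex whose subtree has height $\nu$. Let $\bar{\mathbb E}$ denote expectation when $\alpha$ is uniform on $[\kappa,1-\kappa]^D$ and $s\sim\mu$ is independent of $\alpha$. Then $Y:=Y_\ell(X,s)$ and its cost $\mathcal C$ satisfy*
$$\bar{\mathbb E}[Y^2]\le C\ell^{5\nu},\qquad\bar{\mathbb E}[\mathcal C]\le C\ell^{3\nu},\qquad\bar{\mathbb E}\big|\mathbb E[Y\mid\alpha,s]-X(s)\big|\le C\ell^{5\nu/2}2^{-\ell/2},$$
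*where $C$ depends only on $\kappa$, $\sigma$ and the shape.*

## 3. Convergence Analysis of the Interval Scheme (Bounded Cash Flows)

### 3.1. A Condition Number for the Exact Problem

Under H3, we attach to each vertex a function $\Gamma(s)\in[1,R]$. Let $\Gamma_i$ or $\Gamma'$ denote the functions attached to its children. We set $\Gamma:=1$ for (T0), $\Gamma(s):=\max_i\Gamma_i(\pi_is)$ for (T1), and $\Gamma(s):=\mathbb E_s[\Gamma']$ for (T2) and (T3). For (T4), with the convention $1/0=\infty$,
$$\gamma(s,\xi):=\mathbb E_s\Big[R\wedge\frac{\Gamma'}{|X'-\xi|}\Big],\qquad\Gamma(s):=\int_{-1/2}^{1/2}R\wedge\frac{\gamma(s,\xi)}{|\mathbb P_s(X'\le\xi)-\alpha_d|}\,d\xi.\tag{3.1}$$
The *condition number* $\Gamma_R(\alpha)$ is the value $\Gamma(s_0)$ at the root. It involves no simulated quantity. To bound it, we use that, for $c\ge1$, $x\in\mathbb R$ and an interval $B$ of length at most one,
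$$\int_BR\wedge\frac c{|x-b|}\,db\le2c\int_0^1R\wedge\frac1y\,dy=2c\,(1+\ln R).\tag{3.2}$$

### 3.2. Coverage and Length

**Theorem 3.1.** *Assume H3. There is a constant $C$, depending only on the shape, with the following properties.*

*(i) For every $\alpha$, the interval scheme has cost at most $CR^2\ln^{2\nu}(R/\eta)$ on every run, and*
$$\mathbb P\big(X_\star(\alpha)\in I\big)\ge1-\eta,\qquad\mathbb E|I|\le C\,\Gamma_R(\alpha)\,\frac{\ln^{6\nu}(R/\eta)}R .$$

*(ii) If H2 also holds, then $\int_{(0,1)^D}\Gamma_R(\alpha)\,d\alpha\le C(\ln R)^{2\nu}$. Moreover, $\Gamma_R(\alpha)=o((\ln R)^{2\nu+2})$ for almost every $\alpha$.*

With a single level, the set on which the rate deteriorates polynomially is much smaller than a general null set.

**Corollary 3.2.** *Assume H2, H3 and $D=1$, and let $u\in(0,1)$. For all $\alpha$ outside a set of Hausdorff dimension at most $u$, we have $\Gamma_R(\alpha)\le R^{1-u}$ for $R$ large enough. At these levels, for fixed $\eta$, a mean length $\varepsilon$ is obtained at cost $\varepsilon^{-2/u}$ up to logarithms.*

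The proofs are given in Appendices A.3 and A.4.

## 4. Risk Margin

### 4.1. The Value-at-Risk Margin and the KVA of a Clearing House

Consider the dynamic setting of [1, Section 4], with hurdle rate $h$, maturity $T$ and bounded discount factors $\beta$. Let $\phi_t$ be the loss realized on $[t,t+1]$, and $\psi_t$ the discounted liability cash flows after $t$. With capital measured by value-at-risk, the one-year loss and the risk margin are
$$L_t=\phi_t+\beta_{t,t+1}\mathbb E_{t+1}[\psi_{t+1}]-\mathbb E_t[\psi_t],\qquad\mathrm{RM}(\alpha)=(1-e^{-hT})\,\mathbb E\big[\beta_{0,\zeta}\mathrm{VaR}^\alpha_\zeta[L_\zeta]\big].$$
Here $\zeta$ is an independent exponential time of parameter $h$, conditioned on $\zeta\le T$. This is a tower with one vertex of type (T4), so H2 holds.

**Corollary 4.1.** *(i) If $\mathbb E[\phi_\zeta^2+\psi_\zeta^2+\psi_{\zeta+1}^2]<\infty$, then, for almost every $\alpha$, Algorithm 1 converges almost surely to $\mathrm{RM}(\alpha)$ and reaches accuracy $\varepsilon$ at cost $\varepsilon^{-2}$ up to logarithms.*

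*(ii) Assume H3 and fix any level $\alpha$. Let $F_s$ be the c.d.f. of $L_\zeta$ given the state $s$ at time $\zeta$, and $\xi_s$ its $\alpha$-quantile. Suppose that $F_s$ is $C_0(s)$-Lipschitz, that $|F_s(\xi)-\alpha|\ge c_0(s)|\xi-\xi_s|$ for $|\xi|\le\frac12$, and that $\mathbb E[C_0/c_0]<\infty$. Then, for fixed $\eta$, the interval scheme reaches mean length $\varepsilon$ at this level at cost $\varepsilon^{-2}$ up to logarithms.*

*Proof.* Part (i) is Theorem 2.1. In (ii), $\Gamma'=1$ in (3.1), and necessarily $c_0\le C_0$. Two applications of (3.2) give $\gamma(s,\xi)\le2C_0(s)(1+\ln R)$ and then $\Gamma_R(\alpha)\le4(1+\ln R)^2\,\mathbb E[C_0/c_0]$. Theorem 3.1(i) applies. ∎

The KVA of [1, Section 4.3] is also a tower. Its default indicators and discount factors enter through the functions $f$ of (T1), and its lognormal swap cash flows satisfy H1. Its only value-at-risks are the initial margins, and none of them contains another. Theorem 2.1 therefore applies for every default fund level and almost every initial margin level, even if all five layers are simulated.

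### 4.2. The Recursive Margin

The loss $L_t$ above ignores the variation of the risk margin itself. Including it leads to time-consistent cost-of-capital valuations [6, 15]. We consider the basic one, for a terminal cash flow $\psi$, a rate $h\in(0,1]$, $m\ge1$ periods and a random initial state:
$$V_m=\psi,\qquad V_t=\mathbb E_t[V_{t+1}]+h\,\mathrm{VaR}^\alpha_t\big[V_{t+1}-\mathbb E_t[V_{t+1}]\big],\qquad\Theta(\alpha):=\mathbb E[V_0].\tag{4.1}$$
Equivalently, $V_t=(1-h)\mathbb E_t[V_{t+1}]+h\,\mathrm{VaR}^\alpha_t[V_{t+1}]$.

If each date has its own level, Theorem 2.1 gives the Monte Carlo rate for almost every vector of levels. With a common level, H2 fails, and the exponent changes. We call a tower *monotone* if its functions $f(s,\cdot)$ are nondecreasing in each variable. The second form of (4.1) is monotone.

**Theorem 4.2.** *(i) Consider a monotone tower satisfying H3, with $D=1$ and at most $m$ vertices of type (T4) on each path from the root to a leaf. For every $R=2^{\bar\ell}$ there is an estimator $\hat X_R$ of cost at most $CR^2(\ln R)^{2\nu}$ such that*
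$$\int_0^1\mathbb E|\hat X_R(\alpha)-X_\star(\alpha)|\,d\alpha\le CR^{-1/m}(\ln R)^{8\nu},$$
*where $C$ depends only on the shape and $m$. Hence, for almost every $\alpha$, a mean absolute error $\varepsilon$ is reached at cost $\varepsilon^{-2m}$ up to logarithms.*

*(ii) There are fixed dynamics for (4.1) with the following property. Let $(\hat\Theta_N(\alpha))_{N\ge1}$ be any randomized estimators, measurable in $\alpha$, where $\hat\Theta_N$ knows the dynamics and evaluates $\psi$ at no more than $N$ adaptively chosen scenarios. Then there is a single $\{0,1\}$-valued cash flow $\psi$ such that, for almost every $\alpha\in(0,1)$,*
$$\limsup_{N\to\infty}\ \mathbb P\Big(|\hat\Theta_N(\alpha)-\Theta(\alpha)|\ge\frac{N^{-1/(2m)}}{(\ln N)^3}\Big)\ge\frac18 .$$

The proof is in Appendices A.5 and A.6. For $m=1$, part (ii) shows that the exponent in Theorem 2.1 is optimal.

The mechanism is as follows. A scenario is hard at a given date when a conditional probability lies within $\Delta$ of the level, and resolving this multiplies the work by $\Delta^{-2}$. With independent levels, a scenario is hard at all $m$ dates with probability of order $\Delta^m$. With a common level, this can happen with probability of order $\Delta$.

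## 5. Conclusion and Perspectives

The work [1] moved the assumptions of nested risk computations from the approximating problem to the exact one. At almost every choice of separate levels, we have shown that the only assumption needed on the exact problem is the second moment condition of plain Monte Carlo, and that the rate is then the same up to logarithms. Theorem 4.2 shows that the usual convention of leaving the risk margin out of the one-year loss also lowers the exponent of the computational cost.

Our results have three limitations.

- The powers of the logarithm are large and grow with the depth. We have not optimized or tested the schemes, and we claim no gain at practical budgets.
- The kernels are sampled exactly, so time discretization errors are not covered.
- When H2 fails, we have found the exponent only for a single common level in the monotone case. Several levels, each repeated along a path, remain to be studied.

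## A. Appendix: Technical Developments

The constants $C$ may change from line to line. They depend only on the quantities indicated in the statement being proved.

### A.1. Moments and Cost of the Roulette Estimator

**Lemma A.1.** *Let $W$ be square integrable. Let $\mathcal R$ be the output of Algorithm 0, $\tau$ the number of copies it draws, and $\overline W$ the mean of $n=2^\ell$ copies.*

*(i) $\mathbb E\mathcal R=\mathbb Eg(\overline W)$. The expected cost is $\mathbb E\tau$ times the expected cost of one copy.*

*(ii) If $W\in\mathbb R^r$ and $|g(x)-g(y)|\le\Lambda\sum_i|x_i-y_i|$, then $\mathbb E\mathcal R^2\le r\Lambda^2(\ell+1)^2\,\mathbb E|W|^2$ and $\mathbb E\tau\le\ell+1$.*

*(iii) If $W$ is real and $\mathcal R_b,\tau_b$ correspond to $g=H_b$, then*
$$\int_{\mathbb R}|b|\,\mathbb E[\mathcal R_b^2]\,db\le9(\ell+1)^2\,\mathbb EW^2,\qquad\int_\Xi\mathbb E[\tau_b]\,\frac{db}{|b|}\le9(\ell+1)^2 .$$

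*Proof.* We may suppose that all $n$ copies are drawn in advance, independently of $U$. As the $Q_j$ are nondecreasing,
$$\mathcal R=\sum_{j=0}^\ell Q_j\mathbb 1_{UQ_j\le1}\big(g(M_j)-g(M_{j-1})\big).$$
Given the copies, the $j$th indicator has mean $1/Q_j$. Hence the conditional mean of $\mathcal R$ telescopes to $g(M_\ell)$. The event $\{\tau\ge i\}$ depends only on $U$ and on the first $i-1$ copies, so Wald's identity gives the expected cost. This proves (i). The same conditioning, with the Cauchy–Schwarz inequality, gives
$$\mathbb E\mathcal R^2\le(\ell+1)\sum_{j=0}^\ell\mathbb E\big[Q_j\,(g(M_j)-g(M_{j-1}))^2\big],\qquad\mathbb E\tau\le\sum_{j=0}^\ell\mathbb E[2^j/Q_j].\tag{A.1}$$
With $v^2:=\mathbb E|W|^2$, we have for $j\ge0$
$$\|M_j\|_2\le v,\qquad\|M_j-\mathbb EW\|_2\le v2^{-j/2},\qquad\|M_j-M_{j-1}\|_2\le v2^{-j/2}.\tag{A.2}$$
Part (ii) follows from (A.1) and (A.2).

We turn to (iii). The difference $H_b(M_j)-H_b(M_{j-1})$ is bounded by one in absolute value, and vanishes unless $b$ lies between $M_{j-1}$ and $M_j$. For such $b$,
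$$|b|\,Q_j\le|b|+\sum_{0\le i<j}2^i\big(|M_i-\mathbb EW|+|M_{j-1}-\mathbb EW|+|M_j-\mathbb EW|\big)=:|b|+S_j .$$
The variable $S_j$ does not depend on $b$, and $\|S_j\|_2\le3v\sum_{i<j}2^{i/2}\le8v2^{j/2}$ by (A.2). Therefore
$$\mathbb E\int|b|\,Q_j\big(H_b(M_j)-H_b(M_{j-1})\big)^2db\le\mathbb E\Big[\frac{M_{j-1}^2+M_j^2}2\Big]+\|M_j-M_{j-1}\|_2\,\|S_j\|_2\le9v^2 .$$
By (A.1), this proves the first bound.

For the second one, take $b\in\Xi$ and $1\le j\le\ell$. By (1.3),
$$\frac{2^j}{|b|\,Q_j}\le n^2\wedge\frac2{|M_{j-1}-b|}.$$
Whatever the value of $M_{j-1}$, the integral of the right-hand side over $b\in[-n,n]$ is at most $2\int_0^nn^2\wedge\frac2y\,dy\le4+12\ln n$. The term $j=0$ contributes $4\ln n$. The total is at most $4\ln n+\ell(4+12\ln n)\le9(\ell+1)^2$. ∎

### A.2. Proofs of the Results of Section 2

**Proof of Proposition 2.2.** Denote the three quantities to be bounded by $\mathsf V$, $\mathsf C$ and $\mathsf B$. We use primes or indices for those of the children, and argue by induction on the height.

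At a leaf, $\mathsf V\le\sigma^2$, $\mathsf C=1$ and $\mathsf B=0$. At a vertex (T2), $\mathsf V=\mathsf V'$, $\mathsf C=\mathsf C'$ and $\mathsf B\le\mathsf B'$.

For the other rules, let $\overline{Y'}$ be the mean of $n$ calls to a child $X'$ at one state. Conditioning on this state and on $\alpha$ gives
$$\bar{\mathbb E}|\overline{Y'}-X'|\le(\mathsf V'/n)^{1/2}+\mathsf B'.\tag{A.3}$$
At a vertex (T1), Lemma A.1(i)–(ii) and (A.3) yield
$$\mathsf V\le C\ell^2\sum_i\mathsf V_i,\qquad\mathsf C\le C\ell\sum_i\mathsf C_i,\qquad\mathsf B\le\Lambda\sum_i\big((\mathsf V_i/n)^{1/2}+\mathsf B_i\big),$$
which is enough. It remains to treat (T3) and (T4).

*Step 1. The inner roulette.* Given $(\alpha,s')$, the law of $Y_\ell(X',s')$ and its expected cost do not depend on $\xi$. Let $\mathcal C^\xi$ be the cost of one copy of $W^\xi$. Lemma A.1(i) and (iii), applied conditionally on $(\alpha,s')$, give
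$$\int_\Xi|\xi|\,\bar{\mathbb E}[(W^\xi)^2]\,d\xi\le C\ell^2\mathsf V',\qquad\int_\Xi\bar{\mathbb E}[\mathcal C^\xi]\,\frac{d\xi}{|\xi|}\le C\ell^2\mathsf C'.\tag{A.4}$$

*Step 2. The outer roulette.* Fix $s$ and $\xi$. Let $\mathcal R^\xi$ and $\tau^\xi$ be the output and the sample size of the outer call to Algorithm 0, and let $G^\xi:=\mathbb E_s[H_\xi(X')]$.

For (T4), fix all levels except $\alpha_d$, and let $\langle\cdot\rangle$ denote the average over $\alpha_d\in[\kappa,1-\kappa]$. By H2, neither $G^\xi$ nor the law of $(W^\xi,\mathcal C^\xi)$ depends on $\alpha_d$. This is the only place where H2 is used. For (T3), fix all levels and let $\langle\cdot\rangle$ be the identity. In both cases,
$$\big\langle\mathbb E[(\mathcal R^\xi)^2]\big\rangle\le C\ell^2\,\mathbb E[(W^\xi)^2],\qquad\langle\mathbb E\tau^\xi\rangle\le C\ell^2,\qquad\langle|g_\xi(x)-g_\xi(y)|\rangle\le C|x-y|.\tag{A.5}$$
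For (T3), this follows from Lemma A.1(ii) and the Lipschitz property of $g_\xi$. For (T4), we change variables from $\alpha_d$ to $b=1-\alpha_d-\mathbb 1_{\xi<0}$, which satisfies $\kappa\le|b|\le1$. The first and third bounds then follow from Lemma A.1(iii) and (1.2). The second one follows from Lemma A.1(iii) if $n\ge1/\kappa$, and from $\tau^\xi\le n$ otherwise.

Combining (A.4), (A.5) and Lemma A.1(i), and recalling that $z=4\ell\ln2$, we get
$$\mathsf V=z\int_\Xi|\xi|\,\bar{\mathbb E}[(\mathcal R^\xi)^2]\,d\xi\le C\ell^5\mathsf V',\qquad\mathsf C\le\frac{C\ell^2}z\int_\Xi\bar{\mathbb E}[\mathcal C^\xi]\,\frac{d\xi}{|\xi|}\le C\ell^3\mathsf C'.$$

*Step 3. The bias.* Let $\overline{W^\xi}$ be the mean of $n$ copies of $W^\xi$. By Lemma A.1(i),
$$\mathbb E[Y\mid\alpha,s]=\int_\Xi\mathbb E\big[g_\xi(\overline{W^\xi})\mid\alpha,s\big]\,d\xi .$$
We compare with (1.4), using the last bound in (A.5) and $g_\xi(0)=0$:
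$$\mathsf B\le C\int_\Xi\bar{\mathbb E}|\overline{W^\xi}-G^\xi|\,d\xi+C\,\bar{\mathbb E}\int_{\mathbb R\setminus\Xi}|H_\xi(X')|\,d\xi .$$
The last integral is at most $\frac1n+(|X'|-n)^+\le(1+X'^2)/n$. By (1.1), its expectation is at most $C/n$.

Next, $W^\xi$ and $H_\xi(\overline{Y'})$ have the same mean given $(\alpha,s)$. Hence
$$\bar{\mathbb E}|\overline{W^\xi}-G^\xi|\le n^{-1/2}\big(\bar{\mathbb E}[(W^\xi)^2]\big)^{1/2}+\bar{\mathbb E}|H_\xi(\overline{Y'})-H_\xi(X')|.$$
By Cauchy–Schwarz and (A.4), the integral over $\Xi$ of the first term is at most $(Cz\ell^2\mathsf V'/n)^{1/2}$. By (1.2), the integral of the second term is bounded by (A.3). Thus
$$\mathsf B\le C\big(\ell^{3/2}(\mathsf V'/n)^{1/2}+\mathsf B'+1/n\big),$$
which completes the induction. ∎

**Proof of Theorem 2.1.** Let $v_k(\alpha)$, $c_k(\alpha)$ and $b_k(\alpha)$ be the second moment, the expected cost and the absolute bias of $Y^k$. Set $l_k:=\ln(k+1)$. Since $2^{\ell_k}\ge k$, Proposition 2.2 bounds their integrals over $[\kappa,1-\kappa]^D$ by $Cl_k^{5\nu}$, $Cl_k^{3\nu}$ and $Cl_k^{5\nu/2}k^{-1/2}$, respectively. As $\theta_K$ is the mean of the independent variables $Y^1,\dots,Y^K$,
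$$\|\theta_K-X_\star\|_2\le\frac1K\Big(\sum_{k\le K}v_k\Big)^{1/2}+\frac1K\sum_{k\le K}b_k,\qquad\mathbb EN_K=\sum_{k\le K}c_k.\tag{A.6}$$
Integration in $\alpha$ and Jensen's inequality give (i).

For (ii), consider the series
$$\sum_k\frac{v_k(\alpha)}{k\,l_k^{5\nu+2}},\qquad\sum_k\frac{b_k(\alpha)}{\sqrt k\,l_k^{5\nu/2+2}},\qquad\sum_k\frac{c_k(\alpha)}{k\,l_k^{3\nu+2}}.$$
They are integrable on every cube $[\kappa,1-\kappa]^D$, so they converge for almost every $\alpha$. Fix such an $\alpha$. Kronecker's lemma and (A.6) give the convergences in $L^2$ and $L^1$.

The series $\sum_k(Y^k-\mathbb EY^k)/(\sqrt k\,l_k^{5\nu/2+1})$ has independent centered terms with summable variances, so it converges almost surely. The nonnegative series $\sum_k(N_k-N_{k-1})/(k\,l_k^{3\nu+2})$ has finite mean, so it also converges almost surely. Kronecker's lemma, applied to these two series and to that of the $b_k$, gives the almost sure statements.

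The cost bound follows by taking $K=\lceil\varepsilon^{-2}|\ln\varepsilon|^{5\nu+4}\rceil$. ∎

### A.3. One Step of the Interval Scheme

**Lemma A.2.** *Let $|X'|\le1$, let $\Gamma'\ge1$ be a function of $s'$, and let $A_1,A_2\ge1$ be constants. Suppose that, for all $s'$ and $i\le\bar\ell$, the interval $I'_i(s')$ has cost at most $A_14^i$, misses $X'(s')$ with probability at most $1/R$, and has mean length at most $A_2\Gamma'(s')2^{-i}$. Set*
$$\gamma(s):=\mathbb E_s\big[R\wedge(\Gamma'/|X'|)\big].$$
*Then the output of Algorithm 2 has cost at most $3\lambda A_14^\ell$, misses $\mathbb P_s(X'>0)$ with probability at most $\delta$, and has mean length at most $48\lambda^2A_2\gamma(s)2^{-\ell}$.*

*Proof.* Note that $\lambda\ge(\bar\ell+1)\ln4$ and $\gamma(s)\ge1$.

*Cost.* The cost of a trial is at most $\frac43A_1$ times its charge. For each of the $\ell+1\le\lambda$ depths, the total charge is at most $2\cdot4^\ell$. This gives the first claim.

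*Coverage.* Let $p^\pm_j$ be the probability that a trial has $J=j$ and sign $\pm$. If $\hat p$ is the mean of $k$ independent Bernoulli variables of parameter $p$, then
$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{\lambda/k}\big)\le2e^{-\lambda}.$$
This inequality goes back to Okamoto [14]. It follows from Chernoff's bound, since the relative entropy of two Bernoulli laws with parameters $x$ and $p$ is at least $(\sqrt x-\sqrt p)^2$.

We take a union bound over $j\le\ell$, the two signs, and all sample sizes $k\le4^\ell$. Since $n_j\le4^\ell$, we obtain an event $\mathcal E$ of probability at least $1-\delta$ on which
$$p^\pm_j-4\big(\lambda p^\pm_j/n_j\big)^{1/2}\le\underline p^\pm_j\le p^\pm_j\qquad\text{for all }j\le\ell.\tag{A.7}$$
A trial with $J\le\ell$ can have sign $+$ while $X'\le0$, or sign $-$ while $X'>0$, only if one of $\ell+1$ intervals misses $X'$. Hence
$$\sum_{j\le\ell}p_j^+\le\mathbb P_s(X'>0)+\frac{\ell+1}R,\qquad\sum_{j\le\ell}p_j^-\le\mathbb P_s(X'\le0)+\frac{\ell+1}R.$$
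So the output contains $\mathbb P_s(X'>0)$ on $\mathcal E$.

*Length.* If $0\in I'_i(s')$, then this interval either misses $X'(s')$ or has length at least $|X'(s')|$. By Markov's inequality and $2^i\le R$,
$$2^i\,\mathbb P\big(0\in I'_i(s')\mid s'\big)\le1+A_2\Big(R\wedge\frac{\Gamma'(s')}{|X'(s')|}\Big).$$
Set $A:=4A_2\gamma(s)\ge4$. Integrating in $s'$ with $i=j-1$ gives $\mathbb P(J\ge j)\le A2^{-j}$ for $1\le j\le\bar\ell+1$, and this is trivial for $j=0$. In particular $p_j^\pm\le A2^{-j}$, and the mean charge of a trial of depth $j$ is at most $\sum_{i\le j}4^iA2^{-i}\le2A2^j$.

Let $t_1,t_2,\dots$ be the charges of an infinite sequence of trials of depth $j$. Then
$$\frac{4^\ell}{n_j}\le\frac1{n_j}\sum_{k\le n_j}t_k\le\sum_{k\le4^\ell}\frac{t_k}k,\qquad\text{so that}\qquad\mathbb E[1/n_j]\le2\lambda A\,2^j4^{-\ell}.$$
On $\mathcal E$, (A.7) bounds the length of the output by
$$\mathbb P(J>\ell)+\frac{2(\ell+1)}R+8\sum_{j\le\ell}\big(\lambda A2^{-j}/n_j\big)^{1/2}.$$
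Outside $\mathcal E$ the length is at most one, and $\delta\le2^{-\ell}$. By Jensen's inequality, the mean length is at most
$$\big(1+A/2+2\lambda+8\sqrt2\,\lambda^2A\big)2^{-\ell}\le12\lambda^2A\,2^{-\ell},$$
where we used $A\ge4$ and $\lambda\ge2$. ∎

### A.4. Proofs of the Results of Section 3

**Proof of Theorem 3.1.** (i) Consider a vertex whose subtree has height $\nu$ and $q'$ leaves. We show by induction that, for all $s$ and $\ell\le\bar\ell$, the interval $I_\ell(s)$

- has cost at most $C\lambda^{2\nu}4^\ell$,
- misses $X(s)$ with probability at most $q'\delta\le1/R$,
- has mean length at most $C\lambda^{6\nu}\Gamma(s)2^{-\ell}$.

This is clear for (T0). For (T1), it follows from a union bound and the Lipschitz property.

At the other vertices, we apply Lemma A.2 twice, according to (1.5), with $\xi$ and $b$ included in the state. The first application, to $X'-\xi$, gives intervals for $G(s,\xi)$ with the weight $\gamma(s,\xi)$ of (3.1). The second one, to $G(s,\xi)-b$, gives intervals for $X(s)$ with the weight
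$$\mathbb E\Big[R\wedge\frac{\gamma(s,\xi)}{|G(s,\xi)-b|}\Big],$$
where the expectation is over $(\xi,b)$. Together, they multiply $A_1$ by $C\lambda^2$ and $A_2$ by $C\lambda^4$.

For (T4), the last weight equals $\Gamma(s)$. For (T2) and (T3), we apply (3.2) first in $b$ and then in $\xi$, which bounds it by
$$\frac{4(1+\ln R)^2}{1-a}\,\mathbb E_s[\Gamma']\le C\lambda^2\,\Gamma(s).$$
This completes the induction. Part (i) follows, since $q\delta\le\eta$ and $\lambda\le C\ln(R/\eta)$.

(ii) We show by induction that $\sup_s\int\Gamma(s)\,d\alpha\le C(\ln R)^{2\nu}$. Only (T4) requires an argument. By H2, $X'$ and $\Gamma'$ do not depend on $\alpha_d$. Applying (3.2) in $\alpha_d$ and then in $\xi$ gives
$$\int_0^1\Gamma(s)\,d\alpha_d\le2(1+\ln R)\int_{-1/2}^{1/2}\gamma(s,\xi)\,d\xi\le4(1+\ln R)^2\,\mathbb E_s[\Gamma'],$$
and it remains to integrate over the other levels.

It follows that $\sum_{\bar\ell\ge1}\bar\ell^{\,-2\nu-2}\,\Gamma_{2^{\bar\ell}}(\alpha)$ is integrable in $\alpha$, hence finite almost everywhere. ∎

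**Proof of Corollary 3.2.** By H2 and $D=1$, no value-at-risk contains another. Therefore $\Gamma_R$ depends on $\alpha$ only through the explicit occurrences of $\alpha_d$ in (3.1).

For $\gamma\ge1$, the quantity $R\wedge(\gamma/|x|)=\gamma/\max(\gamma/R,|x|)$ changes by a factor of at most two when $x$ moves by at most $1/R$. Hence $\Gamma_R(\alpha)\le2\Gamma_R(\alpha')$ whenever $|\alpha-\alpha'|\le1/R$.

By Theorem 3.1(ii), the set $\{\Gamma_R>R^{1-u}\}$ thus meets at most $CR^u(\ln R)^{2\nu}$ dyadic intervals of length $1/R$. For $u'>u$, the sum of $R^{u-u'}(\ln R)^{2\nu}$ over dyadic $R$ is finite. So the levels that belong to infinitely many of these sets have zero $u'$-dimensional Hausdorff measure. The cost bound follows from Theorem 3.1(i). ∎

### A.5. Proof of Theorem 4.2(i)

Give each vertex (T4) a new index, equal to its rank among the vertices (T4) on the path from the root. This defines a tower $\tilde X(\alpha_1,\dots,\alpha_m)$ that satisfies H2, is nondecreasing in each level, and satisfies $\tilde X(\alpha,\dots,\alpha)=X_\star(\alpha)$.

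Let $\rho:=R^{-1/m}$. For $\alpha\ge1-\rho$, return $0$. For $\alpha<1-\rho$, draw $U_1,\dots,U_m$ independently and uniformly on $[0,1]$. Run the interval scheme for $\tilde X$, with $\eta=1/R$, at the levels $\tilde\alpha_i:=\alpha+\rho U_i$. Return the midpoint of its output $I$, projected on $[-\frac12,\frac12]$. By monotonicity,
$$\mathbb E|\hat X_R(\alpha)-X_\star(\alpha)|\le\mathbb E|I|+R^{-1}+X_\star(\alpha+\rho)-X_\star(\alpha).$$
The integral of the last difference over $(0,1-\rho)$ is at most $\rho$.

The image of the measure $d\alpha\,dU$ under $(\alpha,U)\mapsto\tilde\alpha$ has density at most $\rho^{1-m}$. Indeed, for each $\alpha$ the density of $\tilde\alpha$ is at most $\rho^{-m}$, and it vanishes unless $\alpha\in[\tilde\alpha_1-\rho,\tilde\alpha_1]$. Theorem 3.1 therefore bounds the integrated error by
$$2\rho+R^{-1}+C\rho^{1-m}R^{-1}(\ln R)^{8\nu}\le CR^{-1/m}(\ln R)^{8\nu}.$$
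The statement for almost every $\alpha$ follows by summation over $\bar\ell$, as in the proof of Theorem 3.1(ii). ∎

### A.6. Proof of Theorem 4.2(ii)

Let $\mathcal L(y):=1/(1+e^{-y})$. We will use that $\mathcal L'=\mathcal L(1-\mathcal L)\le\frac14$ and that $\ln\mathcal L'$ is $1$-Lipschitz.

**Step 1. The dynamics and a random cash flow.** For $k\ge1$, $i\in\mathbb Z$ and $b\in\{0,1\}$, set
$$\Delta_k:=2^{-k},\qquad p^{k,i}_b:=\mathcal L\big((i+2b-1)\Delta_k\big),\qquad\epsilon_{k,i}:=4^{-k}2^{-|i|}.$$
The initial state $Z_0$ equals $(k,i)$ with probability
$$\frac{\mathcal L((i+\frac12)\Delta_k)-\mathcal L((i-\frac12)\Delta_k)}{k(k+1)}.$$
Given $Z_0=(k,i)$, the factors $Z_1,\dots,Z_m$ are independent and uniform on $\{1,\dots,M_{k,i}\}$, where $M_{k,i}$ is chosen below. The state at time $t$ is $(Z_0,\dots,Z_t)$. The states issued from $(k,i)$ thus form a tree of depth $m$, and we call $k$ its scale.

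We put random bits on these trees, independently across scales. All roots of scale $k$ receive the same fair bit $B_k$. In the tree $(k,i)$, each child of a node with bit $b$ independently receives the bit $1$ with probability $p^{k,i}_b$. The cash flow $\psi$ is the bit of the terminal node. We denote by $\omega_k$ the collection of all bits of scale $k$.

Let $\mathcal G_k$ be the event that, for every $i$ and every nonterminal node of the tree $(k,i)$, the proportion of children with bit $1$ is within $\epsilon_{k,i}$ of $p^{k,i}_b$, where $b$ is the bit of the node. By Hoeffding's inequality, this fails in the tree $(k,i)$ with probability at most
$$2mM_{k,i}^{m-1}\exp(-2M_{k,i}\epsilon_{k,i}^2).$$
We fix $M_{k,i}$ so large that this is at most $2^{-|i|}/24$. Then $\mathbb P(\mathcal G_k)\ge\frac78$.

**Step 2. The bit $B_k$ moves the margin.** Since $\sum_{k,i}\epsilon_{k,i}<\infty$, the Borel–Cantelli lemma shows that, for almost every $\alpha$ and all $k$ large enough,
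$$|1-\alpha-p^{k,i}_b|>\epsilon_{k,i}\qquad\text{for all }i\text{ and }b.\tag{A.8}$$
Fix such $\alpha$ and $k$. In the tree $(k,i)$, omitting the superscripts, define $v_m(b):=b$ and
$$v_t(b):=(1-h)\big(p_b\,v_{t+1}(1)+(1-p_b)\,v_{t+1}(0)\big)+h\,v_{t+1}(\mathbb 1_{p_b>1-\alpha}).$$
By backward induction, $0\le v_t(0)\le v_t(1)\le1$. If moreover $p_0<1-\alpha<p_1$, then $v_0(1)-v_0(0)\ge h^m$.

We claim that, on $\mathcal G_k$, a node at time $t$ with bit $b$ satisfies $|V_t-v_t(b)|\le(m-t)\epsilon_{k,i}$. Suppose that this holds at time $t+1$. Expectation and value-at-risk are $1$-Lipschitz for the supremum norm. So we may replace the value of each child by $v_{t+1}$ of its bit, at the price of an error $(m-t-1)\epsilon_{k,i}$. By (A.8), the resulting two-point law has value-at-risk exactly $v_{t+1}(\mathbb 1_{p_b>1-\alpha})$. Its mean is within $\epsilon_{k,i}$ of $p_bv_{t+1}(1)+(1-p_b)v_{t+1}(0)$. This proves the claim.

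Choose $i$ such that $|i\Delta_k-\mathcal L^{-1}(1-\alpha)|\le\Delta_k/2$. For this $i$ we have $p_0<1-\alpha<p_1$, and
$$\mathbb P\big(Z_0=(k,i)\big)\ge\frac{\Delta_ke^{-\Delta_k}\alpha(1-\alpha)}{k(k+1)}.$$
Consequently, on $\mathcal G_k$, the contribution of scale $k$ to $\Theta(\alpha)$ is within $m4^{-k}$ of $\Theta_k(B_k)$, where $\Theta_k(0)$ and $\Theta_k(1)$ are deterministic and satisfy
$$\Theta_k(1)-\Theta_k(0)\ge g_k:=\frac{h^m\alpha(1-\alpha)\,\Delta_k}{2k(k+1)}.\tag{A.9}$$

**Step 3. Each evaluation carries little information on $B_k$.** We condition on $(\omega_j)_{j\ne k}$ and on the internal randomness of the estimator, which becomes deterministic. Repeated evaluations, and evaluations at other scales, carry no information. Consider a new terminal node in a tree $(k,i)$, and let $x_0,\dots,x_m$ be the path from the root to it.

A given history of answers is the event that some specified terminal nodes have specified bits. By the Markov property on the tree, conditionally on this event and on $B_k$, the bits of $x_0,\dots,x_m$ form a Markov chain. By Bayes' formula, the probability that $x_t$ has bit $1$, given that $x_{t-1}$ has bit $b$, is
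$$\mathcal L\big((i+2b-1)\Delta_k+y_t\big).$$
Here $y_t$ is the log-likelihood ratio, between the values $1$ and $0$ of the bit of $x_t$, of the answers already obtained among the descendants of $x_t$. It is finite, it depends neither on $b$ nor on $B_k$, and $y_m=0$.

At each step, the transition probabilities for $b=0$ and $b=1$ differ by at most $\Delta_k/2$, and these differences multiply along the chain. Let $u_0$ and $u_1$ be the conditional probabilities of the answer $1$ under $B_k=0$ and $B_k=1$. Then
$$u_0,u_1\in[p_0,p_1],\qquad|u_1-u_0|\le(p_1-p_0)(\Delta_k/2)^{m-1}.$$
The properties of $\mathcal L'$ give both $p_1-p_0\le\Delta_k/2$ and $p_1-p_0\le2\Delta_ke^{2\Delta_k}u_1(1-u_1)$. Hence the relative entropy between the two conditional laws of the answer is at most
$$\frac{(u_1-u_0)^2}{u_1(1-u_1)}\le3\Delta_k^{2m}.$$

Let $N_k:=\lfloor\Delta_k^{-2m}/24\rfloor$. By the chain rule, the laws of the first $N_k$ answers under $B_k=0$ and $B_k=1$ have relative entropy at most $\frac18$. By Pinsker's inequality, their total variation distance is at most $\frac14$. Any guess of $B_k$ based on these answers is therefore wrong with probability at least $\frac38$.

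**Step 4. One cash flow for almost all levels.** For $\omega=(\omega_j)_{j\ge1}$, let $e_k(\omega,\alpha)$ be the probability, over the randomness of the estimator, that $|\hat\Theta_{N_k}(\alpha)-\Theta(\alpha)|\ge g_k/3$. Fix $\alpha$ as in Step 2, and take $k$ so large that (A.8) holds and $m4^{-k}<g_k/6$.

Given $(\omega_j)_{j\ne k}$, we guess $B_k$ by subtracting the contributions of the other scales from $\hat\Theta_{N_k}$ and selecting the nearer of $\Theta_k(0)$ and $\Theta_k(1)$. By (A.9), the guess is correct if $\mathcal G_k$ holds and the estimation error is less than $g_k/3$. By Step 3,
$$\mathbb E\big[e_k\mid(\omega_j)_{j\ne k}\big]\ge\tfrac38-\tfrac18=\tfrac14,\qquad\text{hence}\qquad\mathbb P\big(e_k\ge\tfrac18\mid(\omega_j)_{j\ne k}\big)\ge\tfrac18 .$$

Let $\mathcal A$ be the event that $e_k\ge\frac18$ for infinitely many $k$. The conditional reverse Fatou lemma gives $\mathbb P(\mathcal A\mid\omega_1,\dots,\omega_j)\ge\frac18$ for every $j$. By Lévy's zero-one law, these conditional probabilities converge almost surely to $\mathbb 1_{\mathcal A}$. Thus $\mathbb P(\mathcal A)=1$.

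This holds for almost every $\alpha$. By Fubini's theorem, there is one $\omega$, hence one cash flow $\psi$, for which $\mathcal A$ occurs at almost every $\alpha$. Finally, $g_k$ is of order $N_k^{-1/(2m)}/(\ln N_k)^2$, so that $g_k/3\ge N_k^{-1/(2m)}/(\ln N_k)^3$ for $k$ large enough. ∎
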